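# Learning over Multitask Graphs: Centralized Accuracy on Every Graph with Logarithmically Many Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on a weighted graph learn individual tasks from streaming data, and the tasks are smooth with respect to the graph Laplacian. We ask how much is lost by not having a fusion center. On every connected graph, we construct a strategy that runs for $T$ iterations, with one sample per agent and at most one vector per directed link in each iteration. Its mean-square deviation is at most an absolute constant times the centralized minimax value, plus a remainder $O(1/T^2)$ that does not depend on the graph. The bound contains no logarithm and requires no condition on degrees, weights, diameter or spectral gap. Both terms are necessary. During the entire run, an agent transmits only $O(\log T)$ vectors on average. The strategy averages over randomly selected groups of agents and then extrapolates. The resulting negative weights are essential: convex combinations of the data lose a factor of order $\log N$ on some graphs with $N$ agents, however much communication they use.

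**Index Terms.** Multitask distributed inference, smoothness prior, minimax performance, communication complexity, random spanning forests, graph filters.

## I. Introduction

In a single-task network, all agents estimate one parameter vector, and diffusion strategies match centralized performance to first order in the step-size [1]. In a multitask network, each agent has its own parameter vector, and cooperation rests on a prior that relates them [2].

Nassif, Vlaski, Richard and Sayed [3], [4] studied the prior that the tasks are smooth over a weighted graph with Laplacian $L$. Their strategy alternates a stochastic gradient step of size $\mu$ with multiplication by $I-\mu\eta L$. They proved its stability for strongly convex costs and described how the regularization strength $\eta$ trades bias against variance. Their analysis concerns one strategy, on a fixed graph, as $\mu\to0$. It leaves open whether a network can collect the full benefit of the smoothness prior while the data arrive, and how much communication this takes.

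The centralized answer is classical. Projection onto a suitable number $K$ of Laplacian eigenvectors is minimax up to a constant [5]–[7]. This projection is a global operation. Distributed approximations by polynomials in $L$ [8], [9] use every link in every round, and their degree grows with the ratio of the largest eigenvalue to the $(K+1)$-th. This ratio can be arbitrarily large. The round counts of accelerated solvers for the regularized problem also depend on the spectrum [10], [11]. General distributed Laplacian solvers take a time that grows with the size and diameter of the network [12]. Averaging over the trees of a random spanning forest is cheap [13], but it reproduces the Tikhonov filter, whose variance can be far larger than that of the projection. Learning the task graph, as in [14], is a separate question; here the graph is given.

In this paper we show that the two properties that make the projection optimal can be obtained on **every** graph in $O(N/K)$ iterations, with $O(\log(2N/K))$ transmissions per agent. As a consequence, decentralization costs a constant factor and an additive $O(1/T^2)$. To our knowledge, no earlier strategy attains the minimax order on all graphs with a remainder that is independent of the graph.

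Several ingredients come from earlier work. We use the forest representation of the resolvent [13], [15], averaging along paths [16], sampling by leverage scores [17], maximally flat filters [18], iterated rounding with bounded covariance [19]–[21], and packet scheduling [22]. The passage from local estimates to network error follows the analysis of one-shot averaging [23]. The new element is a symmetric cascade of random filters, in which each stage removes the noise amplified by the stages inside it.

**Notation.** Random quantities are in boldface. The symbol $\preceq$ denotes the positive semidefinite order, $\|\cdot\|$ the Euclidean or spectral norm, and $\|g\|_Y^2=g^\top Yg$. An $N\times N$ matrix acts on block vectors through its Kronecker product with $I_M$. The letter $C$ denotes absolute constants whose value may change from line to line.

## II. Multitask inference with limited time and communication

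### A. Problem formulation

Consider a connected graph with $N$ agents and symmetric edge weights $a_{k\ell}>0$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and we set $\lambda_{N+1}=\infty$. Agent $k$ has a cost $J_k(w)=\mathbb E\,Q_k(w;\boldsymbol x_k)$ with minimizer $w_k^o\in\mathbb R^M$. The prior is
$$S(w^o)=\sum_{\text{edges }\{k,\ell\}}a_{k\ell}\|w_k^o-w_\ell^o\|^2\le\bar S. \tag{1}$$

**Assumption 1** (Costs). For all $k$ and $w$,
$$0\prec\nu I\preceq\nabla^2J_k(w)\preceq\bar\nu I,\qquad \|\nabla^2J_k(w)-\nabla^2J_k(w_k^o)\|\le\kappa\|w-w_k^o\|.$$

**Assumption 2** (Gradient noise). The samples $\boldsymbol x_{k,i}$ are independent across agents and time. The noise $\nabla Q_k(w;\boldsymbol x_{k,i})-\nabla J_k(w)$ has mean zero and second moment at most $\beta^2\|w-w_k^o\|^2+\sigma^2$.

These conditions follow [3], with the noise bound centered at $w_k^o$ and with independent data. They hold in the *Gaussian model*
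$$Q_k(w;\boldsymbol x)=\tfrac\nu2\|w-\boldsymbol x\|^2,\qquad \boldsymbol x_{k,i}\sim\mathcal N\Big(w_k^o,\frac{\sigma^2}{\nu^2M}I\Big).$$

In one iteration, an agent may use one sample and send at most one vector of $\mathbb R^M$ to each neighbor. Different neighbors may receive different vectors. The schedule and the coefficients of a strategy may be designed in advance from the graph, possibly at random. After $T$ iterations, performance is measured by
$$\mathrm{MSD}=\frac1N\sum_{k}\mathbb E\|\boldsymbol w_{k,T}-w_k^o\|^2 .$$
We introduce the non-cooperative error level and the effective number of tasks:
$$\varepsilon=\frac{\sigma^2}{\nu^2T},\qquad K^\star=\max\{K\le N:\ K\lambda_K\varepsilon\le\bar S\}. \tag{2}$$

### B. Summary of main results

In the worst case over (1), a fusion center cannot do better than order $\varepsilon K^\star/N$. Theorem 3 shows that every network achieves
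$$\mathrm{MSD}\le C\,\frac{K^\star}{N}\,\varepsilon+O(1/T^2),$$
where the remainder depends only on the costs, the noise and the initial errors. In the Gaussian model, the error is therefore reduced by a factor of order $\min\{N/K^\star,T\}$ relative to non-cooperative learning. The number of transmissions per agent is logarithmic in this factor. Corollary 1 removes the need to know $\bar S$, at the price of logarithmic factors.

The strategy of [3] admits no such guarantee. On a star with unit weights, its nonnegativity condition requires $\mu\eta\le1/(N-1)$. If $N>2T$, then $[(I-\mu\eta L)^t]_{kk}\ge1/2$ at every leaf for all $t\le T$. In the Gaussian model, each leaf then retains a quarter of its non-cooperative variance, even when all tasks are equal. Part (d) of the next theorem shows a further loss that remains when time is plentiful.

### C. Performance limits

**Theorem 1** (Lower bounds). *Consider the Gaussian model, and take suprema over all tasks satisfying (1).*

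*(a) On every graph, every estimator with access to all the data has $\sup\mathrm{MSD}\ge K^\star\varepsilon/(7N)$.*

*(b) On a path, every decentralized strategy has $\sup\mathrm{MSD}\ge\varepsilon/(14T+7)$, even with messages of unlimited size.*

*(c) If the transmission schedule is independent of the data and has at most $N/2$ transmissions in expectation, then $\sup\mathrm{MSD}\ge\varepsilon/14$.*

*(d) Consider the hypercube with $N=2^n$ agents, unit weights and $\bar S=n\sqrt N\varepsilon$. If each estimate is a convex combination of the samples, with weights independent of the data, then*
$$\sup\mathrm{MSD}\ge\frac{\log_2N}{9000}\cdot\frac{K^\star}{N}\,\varepsilon .$$

*Proof.* See Appendix A. Part (a) is classical [5]. ∎

## III. Cooperation strategy

Fix $1\le K<N$ and set $\gamma=N/K$. We construct a *linear protocol*. Each agent starts with one vector, and all messages and outputs are linear combinations with scalar coefficients. The protocol thus applies a random $N\times N$ matrix $\boldsymbol H$, and it suffices to analyze scalar signals.

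### A. Groups

A *group* $G$ is a nonempty set of agents, together with a walk of $\ell_G$ steps that visits all of them and repeats no directed link. Other agents on the walk act as relays. The mean over $G$ can be delivered to all members with $2\ell_G$ transmissions: a running sum travels forward, and the mean travels back. Let $P_G$ be the orthogonal projection onto the vectors that are supported on $G$ and sum to zero.

**Lemma 1** (Group decomposition). *For each $h\in\{1,2,4,\dots\}$ there is a finite family of groups, with $|G|\le h$, $\ell_G<h$ and weights $p_G>0$, such that the following hold.*

*(a) We have $\sum_{G\ni k}p_G=1$ for every $k$, and $\sum_Gp_G\ell_G\le2N$. The walks that use any given directed link have total weight at most one.*

*(b) The matrices $B_h=\sum_Gp_GP_G$ satisfy $0\preceq B_h\preceq B_{2h}\preceq I$ and $B_h\preceq L/\lambda_{K+1}$.*

*(c) At most $K+8N/h$ eigenvalues of $B_h$ are smaller than $1/4$.*

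*Proof.* See Appendix B. ∎

### B. Rounds

Each group is given a sampling rate $r_G\ge4$. In a *round*, the groups receive random multiplicities $\boldsymbol n_G$, and those with $\boldsymbol n_G>0$ compute their mean. The agents then apply the symmetric matrix
$$\boldsymbol X=I-\sum_G\frac{\boldsymbol n_G}{r_G}P_G. \tag{3}$$

**Lemma 2** (One round). *The multiplicities can be chosen as nonnegative integers with $\mathbb E\boldsymbol n_G=p_Gr_G$, so that the round always takes at most $C(h+\max_Gr_G)$ iterations and, with $\bar X=\mathbb E\boldsymbol X=I-B_h$,*
$$\mathbb E\|(\boldsymbol X-\bar X)g\|_Y^2\le2\sum_G\frac{p_G}{r_G}\|P_Gg\|_Y^2\qquad\text{for all }g\text{ and all }Y\succeq0. \tag{4}$$

*Proof.* See Appendix C. ∎

### C. Stages

Repeated rounds remove noise, but they also erode smooth signals. We undo the erosion by extrapolation. For an integer $m\ge1$, let $D=1000m$ and $\Gamma=(2000e)^m$, and define
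$$\phi_m(z)=\sum_{i=0}^m\binom Di z^i(1-z)^{D-i}=\sum_{t=D-m}^Dc_t(1-z)^t. \tag{5}$$
On $[0,1]$, this is the probability that a binomial variable with parameters $(D,z)$ is at most $m$. Expanding $z^i=(1-(1-z))^i$ gives $\sum_t|c_t|\le2^m\sum_{i\le m}\binom Di\le\Gamma$.

A *stage* runs $D$ independent, identically distributed rounds and combines the last iterates:
$$\boldsymbol F=\sum_{t=D-m}^Dc_t\boldsymbol X_t\cdots\boldsymbol X_1,\qquad \Phi=\mathbb E\boldsymbol F=\phi_m(B_h). \tag{6}$$
The transpose $\boldsymbol F^\top$ can also be applied in $D$ rounds, by Horner's rule. The mean $\Phi$ does not depend on the rates, and $0\preceq\Phi\preceq I$.

Extrapolation can amplify the sampling error by $\Gamma$. We limit this error in chosen directions by sampling more heavily there. Given $Z\succeq0$ and $\delta>0$, set
$$r_G=4+\frac4\delta\sum_{k\in G}\omega_k,\qquad \omega_k=\sum_{t=0}^{D-1}[\bar X^tZ\bar X^t]_{kk}. \tag{7}$$

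**Lemma 3** (One stage). *Let $\boldsymbol R$ be either $\boldsymbol F$ or $\boldsymbol F^\top$, with rates (7).*

*(a) We have $\mathbb E[\boldsymbol R^\top\boldsymbol R]\preceq\Gamma^2I$. Moreover, there is a matrix $0\preceq\Theta\preceq I$ with $\operatorname{tr}\Theta\le K+8N/h$ such that*
$$\mathbb E[\boldsymbol R^\top\boldsymbol R]\preceq\Gamma^2\Theta+\Gamma^{-10}I.$$

*(b) If $0\preceq Y\preceq Z+\tau I$ with $\tau\ge\delta$, then $\Delta=\mathbb E[\boldsymbol R^\top Y\boldsymbol R]-\Phi Y\Phi$ satisfies*
$$0\preceq\Delta\preceq\tau\Gamma^2I,\qquad \Delta\preceq\tau\Gamma^2D\,B_h.$$

*Proof.* See Appendix D. ∎

### D. The cascade

For $s\ge0$, let $m_s=2^s$, with corresponding values $D_s$ and $\Gamma_s$. Define
$$x_s=\Gamma_s/\Gamma_0,\qquad\delta_s=x_s^{-10}.$$
Then $x_0=1$ and $x_{s+1}=x_s\Gamma_s=\Gamma_0x_s^2$. Let $q$ be the largest index with $x_q^{14}\le\gamma$. For $s\le q$, let $h_s$ be the largest power of two not exceeding $\gamma x_s^{-14}$. Stages with larger $s$ therefore have sharper filters and smaller groups. Put
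$$\Phi_s=\phi_{m_s}(B_{h_s}),\qquad V_s=\Phi_s\cdots\Phi_q\Phi_q\cdots\Phi_s,\qquad V_{q+1}=I.$$

Starting from $Z_0=0$, define the stages recursively. Stage $\boldsymbol F_s$ has parameters $m_s,h_s$, and its rates are given by (7) with
$$\delta=\delta_s,\qquad Z=Z_s+Z_s',\qquad Z_s'=V_{s+1}\Phi_sZ_s\Phi_sV_{s+1}. \tag{8}$$
With $\Theta_s$ from Lemma 3(a), set
$$Z_{s+1}=\mathbb E[\boldsymbol F_s^\top Z_s\boldsymbol F_s]+\delta_s\Gamma_s^2\Theta_s. \tag{9}$$
All rates are deterministic and depend only on the graph and on $K$. The protocol is
$$\boxed{\ \boldsymbol H=\boldsymbol F_0\boldsymbol F_1\cdots\boldsymbol F_q\,\widetilde{\boldsymbol F}_q^\top\cdots\widetilde{\boldsymbol F}_1^\top\widetilde{\boldsymbol F}_0^\top\ } \tag{10}$$
where $\widetilde{\boldsymbol F}_s$ has the law of $\boldsymbol F_s$ and all factors are independent. For $K=N$ we take $\boldsymbol H=I$.

## IV. Network performance

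### A. Accuracy and cost of the protocol

**Theorem 2** (Low-pass filtering on every graph). *For every connected weighted graph and every $1\le K\le N$, protocol (10) satisfies*
$$\mathbb E\|\boldsymbol H\|_F^2\le CK,\qquad \mathbb E[(I-\boldsymbol H)^\top(I-\boldsymbol H)]\preceq\frac{C}{\lambda_{K+1}}L,\qquad \mathbb E[\boldsymbol H^\top\boldsymbol H]\preceq CI. \tag{11}$$
*It always ends within $C_1N/K$ iterations, for an absolute constant $C_1\ge1$. The expected total number of transmissions is at most $CN\log(2N/K)$.*

*Proof.* See Appendix E. ∎

The projection onto the first $K$ eigenvectors satisfies (11) with $C=1$. The running time cannot be improved in general. Indeed, the second bound forces every row of $\boldsymbol H$ to sum to one. After $t$ iterations on a path, a row has at most $2t+1$ nonzero entries, so $\|\boldsymbol H\|_F^2\ge N/(2t+1)$.

### B. Mean-square deviation

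The learning strategy adapts first and combines afterwards. For $\lceil T/2\rceil$ iterations, each agent runs
$$\boldsymbol\psi_{k,i}=\boldsymbol\psi_{k,i-1}-\frac{2}{\nu(i+i_0)}\nabla Q_k(\boldsymbol\psi_{k,i-1};\boldsymbol x_{k,i}),\qquad i_0=\frac{2(\bar\nu^2+\beta^2)}{\nu^2}, \tag{12}$$
starting from zero. The network then applies (10) to the results, with
$$K=\min\big\{N,\ \max\{K^\star,\lceil3C_1N/T\rceil\}\big\}. \tag{13}$$
The initial errors and the variation of the Hessians enter through
$$b_k=i_0\|w_k^o\|+\frac\kappa\nu\Big(i_0\|w_k^o\|^2+\frac{4\sigma^2}{\nu^2}\Big),\qquad b^2=\frac1N\sum_kb_k^2.$$

**Theorem 3** (Centralized accuracy on every graph). *Let Assumptions 1 and 2 and prior (1) hold, and let $T\ge2$. On every connected weighted graph, the strategy ends within $T$ iterations and satisfies*
$$\boxed{\ \mathrm{MSD}\le C\Big(\frac{K^\star}{N}+\frac1T\Big)\frac{\sigma^2}{\nu^2T}+C\,\frac{b^2}{T^2}\ } \tag{14}$$
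*The expected number of transmissions, averaged over agents, is at most $C\log(2\min\{T,N/K^\star\})$. In the Gaussian model, with sample means in place of (12), the bound holds with $b=0$.*

*Proof.* See Appendix F. ∎

By Theorem 1, the term $K^\star/N$ is necessary on every graph, the term $1/T$ is necessary on paths, and the communication cost is optimal up to the logarithm.

### C. Unknown smoothness

**Corollary 1** (Adaptation). *Under Assumptions 1 and 2, with $T\ge2$, there is a strategy that does not use $\bar S$, ends within $T$ iterations, and makes on average at most $C\log^2T$ transmissions per agent. For every $w^o$, with $K^\star$ computed from $\bar S=S(w^o)$, it satisfies*
$$\mathrm{MSD}\le C\frac{K^\star}{N}\varepsilon+C\Big(\frac\varepsilon N+\frac\varepsilon T+\frac{b^2}{T^2}\Big)\log T.$$

*Proof.* See Appendix G. ∎

## V. Conclusion

Under a Laplacian smoothness prior, every connected network can match the minimax accuracy of a fusion center, up to a constant factor and a remainder of order $1/T^2$. Logarithmically many transmissions per agent suffice.

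The result has limits. The constants in the proof are very large, and the construction is not offered as a practical design. It is computed offline from the whole graph, and it exchanges unquantized vectors. The remainder is optimal in the worst case over graphs, but smaller remainders are possible on particular graphs. We do not know whether the logarithm in the number of transmissions can be removed.

## Appendix A. Proof of Theorem 1

Suppose that a parameter is uniform on $\{\pm t\}$ and is observed in Gaussian noise of variance at least $t^2$. Any estimator misses its sign with probability at least $\mathbb P(\mathcal N(0,1)>1)>1/7$. Its mean-square error is therefore at least $t^2/7$. We apply this fact to independent coordinates.

(a) The sample means are sufficient. In an orthonormal eigenbasis of $L$, their coordinates carry independent noise of variance $\varepsilon/M$. Give the $MK^\star$ coordinates on the first $K^\star$ eigenvectors independent values $\pm\sqrt{\varepsilon/M}$, and set the others to zero. Then $S(w^o)\le K^\star\lambda_{K^\star}\varepsilon\le\bar S$, and the total Bayes risk is at least $K^\star\varepsilon/7$.

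(b) Take one common task with independent coordinates $\pm\sqrt{\varepsilon/(M(2T+1))}$. Each estimate depends on the data of at most $2T+1$ agents, so its risk is at least $\varepsilon/(7(2T+1))$.

(c) Take one common task with independent coordinates $\pm\sqrt{\varepsilon/M}$. In expectation, at least half of the agents receive nothing. Each of them has risk at least $\varepsilon/7$.

(d) The eigenvalues are $2j$, with multiplicity $\binom nj$. At most $2^{0.47n}\le\sqrt N$ of them lie below $n/5$. Hence $K^\star\le5\sqrt N$, and it suffices to show that $N\sup\mathrm{MSD}\ge\bar S/1800$.

Let $\boldsymbol H_{k\ell}$ be the total weight that agent $k$ gives to the samples of agent $\ell$. By Cauchy–Schwarz,
$$N\cdot\mathrm{MSD}\ge\mathbb E\|(I-\boldsymbol H)w^o\|^2+\varepsilon\,\mathbb E\|\boldsymbol H\|_F^2.$$
If $\mathbb E\|\boldsymbol H\|_F^2>N^{2/3}$, the last term exceeds $\bar S/10$, and we are done.

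Otherwise, label the agents by $u_\ell\in\{\pm1\}^n$. For a probability vector $\pi$ with mean $z=\sum_\ell\pi_\ell u_\ell$, the Gibbs variational inequality gives
$$\|z\|^2\le\sum_\ell\pi_\ell\ln(N\pi_\ell)+\ln\Big(\frac1N\sum_\ell e^{z^\top u_\ell}\Big)\le\ln(N\|\pi\|^2)+\tfrac12\|z\|^2.$$
Apply this to the rows of $\boldsymbol H$ and use Jensen's inequality:
$$\frac1N\,\mathbb E\|\boldsymbol Hu\|^2\le2\ln\mathbb E\|\boldsymbol H\|_F^2\le0.93\,n.$$
Since $\|u\|^2=Nn$, the triangle inequality gives $\mathbb E\|(I-\boldsymbol H)u\|^2\ge Nn/900$. Some coordinate function $f$ of the cube therefore has $\mathbb E\|(I-\boldsymbol H)f\|^2\ge N/900$, while $S(f)=2N$. Rescale $f$ to smoothness $\bar S$ and use it as the first component of the tasks. ∎

## Appendix B. Proof of Lemma 1

Let $\lambda=\lambda_{K+1}$. Draw a spanning forest with probability proportional to
$$\prod_{\text{edges}}a_{k\ell}\prod_{\text{trees }\mathcal T}\lambda|\mathcal T|,$$
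and let $\boldsymbol\Pi$ be the projection that averages over each tree. The matrix-forest identity states that
$$\mathbb E\boldsymbol\Pi=\lambda(L+\lambda I)^{-1};$$
see [15] and [13, eqs. (8), (9), (20)]. Thus $B=I-\mathbb E\boldsymbol\Pi=L(L+\lambda I)^{-1}$ satisfies $B\preceq I$ and $B\preceq L/\lambda$.

Fix a depth-first tour of every tree. For a tree with $n$ vertices, the tour has $2n-1$ positions and uses each directed link of the tree once. Cut it into consecutive blocks of $h$ positions, the last possibly shorter. Assign each vertex to the block containing its first visit. Each block that receives a vertex gives a group, whose walk is that block. Let $p_G$ be the probability that group $G$ occurs. Part (a) holds for each forest, and hence in expectation.

Let $\boldsymbol\Pi_h$ average over these groups, so that $B_h=I-\mathbb E\boldsymbol\Pi_h$. The partitions are nested, so $\boldsymbol\Pi\preceq\boldsymbol\Pi_{2h}\preceq\boldsymbol\Pi_h$. This proves (b).

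A tree with $n$ vertices gives at most $1+2n/h$ groups. Hence $\operatorname{tr}(B-B_h)\le2N/h$. Suppose that $B_h$ has $K+d$ eigenvalues below $1/4$. Their eigenspace meets the span of the last $N-K$ eigenvectors of $L$ in dimension at least $d$. On unit vectors in this intersection, the quadratic form of $B$ is at least $1/2$, so that of $B-B_h$ is at least $1/4$. Since $B-B_h\succeq0$, we obtain $d/4\le2N/h$. ∎

## Appendix C. Proof of Lemma 2

We use the rounding method of [19]–[21] and include the argument.

Start from the vector $\xi$ with entries $p_Gr_G$. Call a coordinate *active* if it is not an integer. Call a directed link *crowded* if more than $2h$ active groups use it. With $n\ge1$ active coordinates, there are at most $n/2$ crowded links. The changes of active coordinates that preserve $\sum_{G\text{ using the link}}\xi_G$ on all crowded links therefore form a subspace $\mathcal V\subseteq\mathbb R^n$ of dimension at least $n/2$.

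We claim that there is $U\succeq0$ of trace one, with range in $\mathcal V$, such that $U\preceq2\operatorname{diag}(U)$. If not, the minimax theorem gives $\Omega\succeq0$ with
$$z^\top\Omega z>2z^\top\operatorname{diag}(\Omega)z\qquad\text{for all unit }z\in\mathcal V.$$
By adding a small multiple of $I$, we may assume that the diagonal of $\Omega$ is positive. The positive semidefinite matrix $\operatorname{diag}(\Omega)^{-1/2}\Omega\operatorname{diag}(\Omega)^{-1/2}$ then has at least $n/2$ eigenvalues greater than $2$. This contradicts its trace being $n$.

Write $U=\sum_ju_ju_j^\top$ with nonzero $u_j\in\mathcal V$. Let $\alpha_j,\alpha_j'>0$ be the smallest steps along $u_j$ and $-u_j$ at which an active coordinate becomes an integer. Choose $j$ with probability proportional to $1/(\alpha_j\alpha_j')$. Add $\alpha_ju_j$ to $\xi$ with probability $\alpha_j'/(\alpha_j+\alpha_j')$, and add $-\alpha_j'u_j$ otherwise. This increment has mean zero and covariance proportional to $U$, and it deactivates a coordinate.

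Repeat until the vector is integral, and call the result $\boldsymbol n$. Each $\boldsymbol n_G$ is $p_Gr_G$ rounded up or down, with mean $p_Gr_G$. Its variance is therefore at most $p_Gr_G$. Summing the covariances of the martingale increments gives
$$\operatorname{Cov}(\boldsymbol n)\preceq2\operatorname{diag}(\operatorname{Cov}(\boldsymbol n))\preceq2\operatorname{diag}(p_Gr_G).$$
Pairing this with the $Y$-Gram matrix of the vectors $P_Gg/r_G$ proves (4).

The load of a link is initially at most $\max_Gr_G$, by Lemma 1(a). It does not change while the link is crowded. Afterwards, at most $2h$ of its coordinates change, each by less than one. Hence at most $\max_Gr_G+2h$ selected walks use any link.

We now use the theorem of Leighton, Maggs and Rao [22]. If packets follow paths of length at most $d$ that repeat no link, and each link lies on at most $c$ paths, then they can be scheduled in $O(c+d)$ steps with at most one packet per link per step. Apply this to the running sums, and reverse the schedule to return the means. ∎

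## Appendix D. Proof of Lemma 3

Write $B=B_h$ and $\boldsymbol g_t=\boldsymbol X_t\cdots\boldsymbol X_1g$. The product in the reverse order has the same law. We bound each $\boldsymbol g_t$ separately and then apply Minkowski's inequality to (6), so the argument covers both $\boldsymbol F$ and $\boldsymbol F^\top$. Since $r_G\ge4$, inequality (4) gives
$$\mathbb E\|(\boldsymbol X-\bar X)g\|^2\le\tfrac12\|g\|_B^2. \tag{15}$$

(a) Let $\mathcal M(Y)=\mathbb E[\boldsymbol XY\boldsymbol X]$, and let $P$ project onto the eigenvectors of $B$ with eigenvalue below $1/4$. By (15) and $\bar X^2\preceq I-B$,
$$\mathcal M(I)\preceq I-\tfrac12B\preceq\tfrac78I+\tfrac18P.$$
The map $\mathcal M$ is monotone. Since $\mathcal M(I)\preceq I$, it increases neither the norm nor the trace of a positive semidefinite matrix. Iterating, with $n=D-m$,
$$\mathcal M^n(I)\preceq(7/8)^nI+\Theta,\qquad\Theta=\frac18\sum_{j=0}^{n-1}(7/8)^j\mathcal M^{n-1-j}(P).$$
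Here $0\preceq\Theta\preceq I$ and $\operatorname{tr}\Theta\le\operatorname{tr}P\le K+8N/h$. For $t\ge n$ we have $\mathbb E\|\boldsymbol g_t\|^2\le g^\top\mathcal M^n(I)g$. Hence $\mathbb E[\boldsymbol R^\top\boldsymbol R]\preceq\Gamma^2\mathcal M^n(I)$. Both claims follow, because $\mathcal M^n(I)\preceq I$ and $(7/8)^{999}\le(2000e)^{-12}$.

(b) The martingale differences $\boldsymbol\zeta_j=(\boldsymbol X_j-\bar X)\boldsymbol g_{j-1}$ satisfy
$$\boldsymbol g_t=\bar X^tg+\sum_{j=1}^t\bar X^{t-j}\boldsymbol\zeta_j. \tag{16}$$
Let $\Sigma=\sum_{t=0}^{D-1}\mathbb E\|\boldsymbol g_t\|_B^2$. Since $0\preceq B\preceq I$, we have $\sum_{t\ge0}\bar X^tB\bar X^t\preceq I$. Orthogonality in (16), followed by (15), gives
$$\Sigma\le\sum_{t=0}^{D-1}\|\bar X^tg\|_B^2+\sum_{j=1}^{D-1}\mathbb E\|\boldsymbol\zeta_j\|^2\le\min\{\|g\|^2,D\|g\|_B^2\}+\tfrac12\Sigma. \tag{17}$$
For $0\le t<D$, definition (7) and $\tau\ge\delta$ give
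$$\|P_G\bar X^tY\bar X^tP_G\|\le\sum_{k\in G}\omega_k+\tau\le\tau r_G/4.$$
By (4), it follows that $\mathbb E\|\bar X^t\boldsymbol\zeta_j\|_Y^2\le\frac\tau2\mathbb E\|\boldsymbol g_{j-1}\|_B^2$. Using (16) and (17), for $t\le D$,
$$\mathbb E\|\boldsymbol g_t-\bar X^tg\|_Y^2\le\tfrac\tau2\Sigma\le\tau\min\{\|g\|^2,D\|g\|_B^2\}.$$
Finally, $g^\top\Delta g=\mathbb E\|(\boldsymbol R-\Phi)g\|_Y^2$, and Minkowski's inequality contributes the factor $\Gamma^2$. ∎

## Appendix E. Proof of Theorem 2

The case $K=N$ is trivial, so let $K<N$. We use repeatedly that $\sum_{s\ge0}D_s^2/x_s$ is a finite absolute constant.

### 1) Second moments

Let $Y_s=\mathbb E[\boldsymbol A^\top\boldsymbol A]$, where $\boldsymbol A$ is the product of the factors to the left of $\boldsymbol F_s$ in (10). Define $Y_s'$ in the same way for $\widetilde{\boldsymbol F}_s^\top$. By independence, for $0\le s\le q$,
$$\begin{aligned}Y_{s+1}&=\mathbb E[\boldsymbol F_s^\top Y_s\boldsymbol F_s]=\Phi_sY_s\Phi_s+\Delta_s,\\ Y_{s-1}'&=\mathbb E[\boldsymbol F_sY_s'\boldsymbol F_s^\top]=\Phi_sY_s'\Phi_s+\Delta_s'.\end{aligned} \tag{18}$$
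These relations define $\Delta_s$ and $\Delta_s'$. The end values are $Y_0=I$, $Y_{q+1}=Y_q'$ and $Y_{-1}'=\mathbb E[\boldsymbol H^\top\boldsymbol H]$.

We claim that, for $0\le s\le q+1$,
$$Y_s\preceq Z_s+\delta_sI,\qquad\operatorname{tr}Z_s\le Kx_s^3,\qquad\|Z_s\|\le x_s^3. \tag{19}$$
This holds for $s=0$. The first bound propagates by Lemma 3(a), definition (9) and $\delta_{s+1}=\delta_s\Gamma_s^{-10}$. For the others, note that $K+8N/h_s\le17Kx_s^{14}$ and $18x_s\le\Gamma_s$. Lemma 3(a) then gives
$$\operatorname{tr}Z_{s+1}\le\Gamma_s^2(Kx_s^3+17Kx_s^4)\le Kx_{s+1}^3,\qquad\|Z_{s+1}\|\le\Gamma_s^2(x_s^3+1)\le x_{s+1}^3.$$
This proves (19). Lemma 3(b) now yields $\|\Delta_s\|\le\delta_s\Gamma_s^2$.

Set $\tau_s=2\delta_s\Gamma_s^2=2\Gamma_0^2x_s^{-8}$. The terms $\delta_j\Gamma_j^4$ decrease by a factor of at least two, and $\delta_{s+1}\Gamma_{s+1}^4=\delta_s\Gamma_s^{-2}$. Therefore
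$$\delta_s+\delta_s\Gamma_s^2+\sum_{j>s}3\delta_j\Gamma_j^4\le\tau_s. \tag{20}$$
We show by downward induction on $s$ that
$$Y_s'\preceq Z_s'+\tau_sI,\qquad\|\Delta_s'\|\le2\delta_s\Gamma_s^4. \tag{21}$$
Unroll (18) from $Y_s'$ back to $Y_s$. Since all $\Phi_j$ are contractions,
$$Y_s'\preceq V_{s+1}\Phi_sY_s\Phi_sV_{s+1}+\Big(\sum_{j=s}^q\|\Delta_j\|+\sum_{j=s+1}^q\|\Delta_j'\|\Big)I.$$
The first bound in (21) follows from (8), (19), (20) and the induction hypothesis. The second follows from Lemma 3(b). That lemma also gives
$$\Delta_s,\ \Delta_s'\preceq\tau_s\Gamma_s^2D_sB_{h_s}\preceq CD_sx_s^{-6}B_{h_s}. \tag{22}$$
Since $Z_0'=0$, we have $Y_0'\preceq\tau_0I$, and hence $Y_{-1}'\preceq\tau_0\Gamma_0^2I$. This is the third bound in (11).

### 2) Variance

Write $\boldsymbol H=\boldsymbol U\widetilde{\boldsymbol U}^\top$, where $\boldsymbol U=\boldsymbol F_0\cdots\boldsymbol F_q$ and $\widetilde{\boldsymbol U}$ is an independent copy. Then
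$$\mathbb E\|\boldsymbol H\|_F^2=\mathbb E\operatorname{tr}(\boldsymbol U^\top\boldsymbol U\,\widetilde{\boldsymbol U}^\top\widetilde{\boldsymbol U})=\operatorname{tr}Y_{q+1}^2.$$
Let $y_i$ be the eigenvalues of $Y_{q+1}$, and let $\chi(t)=\sum_i(y_i-t)_+$. Fix $0\le s\le q+1$ and unroll (18) from $Y_{q+1}$ to $Y_s$. By (19) and (20), $Y_{q+1}$ is at most $\tau_sI$ plus a positive semidefinite matrix of trace at most $\operatorname{tr}Z_s$. By Weyl's monotonicity,
$$\chi(\tau_0)=0,\qquad\chi(\tau_s)\le Kx_s^3,\qquad\chi(0)\le Kx_{q+1}^3+N\tau_{q+1}.$$
Since $\chi$ is nonincreasing,
$$\operatorname{tr}Y_{q+1}^2=2\int_0^\infty\chi(t)\,dt\le2K\sum_{s=0}^q\tau_sx_{s+1}^3+2K\tau_{q+1}x_{q+1}^3+2N\tau_{q+1}^2.$$
Here $\tau_sx_{s+1}^3=2\Gamma_0^5x_s^{-2}$ is summable, and $\tau_{q+1}x_{q+1}^3\le C$. Also $\tau_{q+1}^2\le C/\gamma$, because $x_{q+1}^{14}>\gamma$. The total is at most $CK$.

### 3) Bias

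Fix $f\in\mathbb R^N$. Define $g_0=f$ and $g_{s+1}=\Phi_sg_s$. Let $\mathcal E_s=g_s^\top B_{h_s}g_s$ for $s\le q$, and $\mathcal E_{q+1}=0$. The matrix $\Phi_s$ commutes with $B_{h_s}$, and $h_s$ is nonincreasing. Lemma 1(b) therefore gives
$$\mathcal E_{s+1}\le g_{s+1}^\top B_{h_s}g_{s+1}\le\mathcal E_s\le\mathcal E_0\le f^\top Lf/\lambda_{K+1}. \tag{23}$$

A union bound for the binomial tail gives $1-\phi_m(z)\le\binom D{m+1}z^{m+1}\le(\Gamma_0z/2)^{m+1}$. Treating the cases $\Gamma_0z\le1$ and $\Gamma_0z>1$ separately, we obtain
$$1-\phi_m(z)^2\le\Gamma_0z\big(1-\phi_m(z)^2+2^{-m}\big),\qquad0\le z\le1.$$
Apply this to the spectrum of $B_{h_s}$ and use (23):
$$\|g_s\|^2-\|g_{s+1}\|^2\le\Gamma_0\big(\mathcal E_s-\mathcal E_{s+1}+2^{-m_s}\mathcal E_0\big).$$
These bounds telescope, and $\sum_s2^{-m_s}\le1$. The symmetric order of the factors ensures that $0\preceq V_s\preceq I$. Hence
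$$\|(I-V_s)g_s\|^2\le g_s^\top(I-V_s)g_s=\|g_s\|^2-\|g_{q+1}\|^2\le2\Gamma_0\mathcal E_0. \tag{24}$$

The mean input to $\widetilde{\boldsymbol F}_s^\top$ is $g_s$, and the mean input to $\boldsymbol F_s$ is $u_s=V_{s+1}g_{s+1}$. By (23) and (24),
$$u_s^\top B_{h_s}u_s\le2g_{s+1}^\top B_{h_s}g_{s+1}+2\|u_s-g_{s+1}\|^2\le(2+4\Gamma_0)\mathcal E_0.$$
Since $\mathbb E\boldsymbol H=V_0$, unrolling (18) completely gives
$$\mathbb E\|(I-\boldsymbol H)f\|^2=\|(I-V_0)f\|^2+\sum_{s=0}^q\big(g_s^\top\Delta_s'g_s+u_s^\top\Delta_su_s\big).$$
By (22)–(24), the right side is at most $C\mathcal E_0\le Cf^\top Lf/\lambda_{K+1}$. This is the second bound in (11).

### 4) Time and transmissions

In stage $s$, equations (7), (8) and (19) give $\omega_k\le2D_sx_s^3$ and $\sum_k\omega_k\le2D_sKx_s^3$. Using $h_s\le\gamma x_s^{-14}$ and Lemma 1(a),
$$\max_Gr_G\le4+\frac{8\gamma D_s}{x_s},\qquad \sum_Gp_Gr_G\ell_G\le8N+\frac{4h_s}{\delta_s}\sum_k\omega_k\le8N+\frac{8ND_s}{x_s}.$$
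By Lemma 2 and $x_s\le\gamma$, a round of stage $s$ takes at most $C\gamma D_s/x_s$ iterations. The total time is at most $C\gamma\sum_sD_s^2/x_s\le C_1\gamma$.

Every round uses at most $CN$ transmissions in expectation. There are $2\sum_{s\le q}D_s\le4000\cdot2^q$ rounds, and $x_q\le\gamma$ implies $2^q\le1+\ln\gamma$. ∎

## Appendix F. Proof of Theorem 3

Fix an agent $k$, and write
$$v_i=\mathbb E\|\boldsymbol\psi_{k,i}-w_k^o\|^2,\qquad \rho_i=\|\mathbb E\boldsymbol\psi_{k,i}-w_k^o\|,\qquad j=i+i_0.$$
The step-size in (12) is at most $\nu/(\bar\nu^2+\beta^2)$. Assumptions 1 and 2 give
$$v_i\le\Big(1-\frac2j\Big)v_{i-1}+\frac{4\sigma^2}{\nu^2j^2},\qquad \rho_i\le\Big(1-\frac2j\Big)\rho_{i-1}+\frac\kappa{\nu j}v_{i-1}.$$
For the second inequality, linearize $\nabla J_k$ at $w_k^o$; the remainder has norm at most $\frac\kappa2\|w-w_k^o\|^2$. After multiplication by $j(j-1)$, both recursions telescope. This yields
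$$v_i\le\frac{4\sigma^2}{\nu^2j}+\frac{i_0^2\|w_k^o\|^2}{j^2},\qquad \rho_i\le\frac{b_k}j.$$
Thus, whenever $i\ge T/4$, the errors $\boldsymbol z_k=\boldsymbol\psi_{k,i}-w_k^o$ satisfy
$$\mathbb E\|\boldsymbol z_k\|^2\le C\varepsilon+Cb_k^2/T^2,\qquad\|\mathbb E\boldsymbol z_k\|^2\le Cb_k^2/T^2. \tag{25}$$
Sample means in the Gaussian model satisfy (25) with $b_k=0$.

The $\boldsymbol z_k$ are independent of each other and of $\boldsymbol H$. Therefore
$$N\cdot\mathrm{MSD}\le2\mathbb E\|(I-\boldsymbol H)w^o\|^2+2\mathbb E\|\boldsymbol H\,\mathbb E\boldsymbol z\|^2+\sum_k\mathbb E[\boldsymbol H^\top\boldsymbol H]_{kk}\,\mathbb E\|\boldsymbol z_k\|^2.$$
By (11) and (25), for every $K$,
$$N\cdot\mathrm{MSD}\le C\Big(\frac{S(w^o)}{\lambda_{K+1}}+K\varepsilon+\frac{Nb^2}{T^2}\Big). \tag{26}$$
If $K\ge K^\star$, definition (2) gives $\bar S/\lambda_{K+1}\le2K^\star\varepsilon$. Choice (13) satisfies $K^\star\le K\le2K^\star+3C_1N/T$, which proves (14).

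When $K<N$, the protocol takes at most $C_1N/K\le T/3\le\lfloor T/2\rfloor$ iterations. Finally, $N/K\le\min\{T,N/K^\star\}$, which gives the transmission count. ∎

## Appendix G. Proof of Corollary 1

If $T$ is below an absolute constant, recursion (12) alone suffices. Otherwise, run (12) twice on separate samples, for $\lceil T/4\rceil$ iterations each, to obtain $\boldsymbol\psi$ and $\boldsymbol\psi'$.

Let $h=2^J$ be the largest power of two not exceeding $cT$, for a small absolute constant $c$. For $0\le j\le J$, apply (10) to $\boldsymbol\psi$ with $K_j=\lceil N/2^j\rceil$, and call the output $\boldsymbol w^{(j)}$. Let $j^*$ be the largest $j\le J$ with $K_j\ge K^\star$. Then $K_{j^*}\le C(K^\star+N/T)$, so $\boldsymbol w^{(j^*)}$ satisfies (14), by (26).

Cut a tour of one spanning tree, as in Appendix B, into at most $1+2N/h$ groups. Each group selects the index $\hat\jmath$ that minimizes $\sum_{k\in G}\|\boldsymbol w_k^{(j)}-\boldsymbol\psi_k'\|^2$. To do so, it passes $J+1$ running sums along its walk and returns the selected index. All communication fits in $Ch$ iterations, so the strategy ends within $T$ iterations when $c$ is small. It uses at most $CN\log^2T$ transmissions in expectation.

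Restrict all vectors to one group $G$. Let $\boldsymbol d_j=\|\boldsymbol w^{(j)}-w^o\|$ and $\boldsymbol z'=\boldsymbol\psi'-w^o$. Let $\boldsymbol u_j$ be the unit vector along $\boldsymbol w^{(j)}-\boldsymbol w^{(j^*)}$, or zero if this difference vanishes. The selection rule gives
$$\boldsymbol d_{\hat\jmath}^2-\boldsymbol d_{j^*}^2\le2(\boldsymbol d_{\hat\jmath}+\boldsymbol d_{j^*})\max_j|\boldsymbol u_j^\top\boldsymbol z'|.$$
Hence $\boldsymbol d_{\hat\jmath}^2\le2\boldsymbol d_{j^*}^2+8\sum_j(\boldsymbol u_j^\top\boldsymbol z')^2$. The vector $\boldsymbol z'$ is independent of the $\boldsymbol u_j$ and has independent blocks. By (25),
$$\mathbb E(\boldsymbol u_j^\top\boldsymbol z')^2\le C\varepsilon+\frac C{T^2}\sum_{k\in G}b_k^2.$$
Summing over $j$ and over the groups, and dividing by $N$, proves the claim. ∎

## References

[1] A. H. Sayed, "Adaptation, learning, and optimization over networks," *Found. Trends Mach. Learn.*, vol. 7, 2014.

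[2] J. Chen, C. Richard, and A. H. Sayed, "Multitask diffusion adaptation over networks," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[3] R. Nassif, S. Vlaski, C. Richard, and A. H. Sayed, "Learning over multitask graphs – Part I: Stability analysis," arXiv:1805.08535, 2018.

[4] R. Nassif, S. Vlaski, C. Richard, and A. H. Sayed, "Learning over multitask graphs – Part II: Performance analysis," *IEEE Open J. Signal Process.*, vol. 1, 2020.

[5] D. L. Donoho, R. C. Liu, and B. MacGibbon, "Minimax risk over hyperrectangles, and implications," *Ann. Statist.*, vol. 18, 1990.

[6] V. Sadhanala, Y.-X. Wang, and R. J. Tibshirani, "Total variation classes beyond 1d: Minimax rates, and the limitations of linear smoothers," in *Proc. NIPS*, 2016.

[7] A. Kirichenko and H. van Zanten, "Minimax lower bounds for function estimation on graphs," *Electron. J. Stat.*, vol. 12, 2018.

[8] D. I. Shuman, P. Vandergheynst, and P. Frossard, "Chebyshev polynomial approximation for distributed signal processing," in *Proc. DCOSS*, 2011.

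[9] R. Nassif, S. Vlaski, C. Richard, and A. H. Sayed, "A regularization framework for learning over multitask graphs," *IEEE Signal Process. Lett.*, vol. 26, 2019.

[10] W. Wang, J. Wang, M. Kolar, and N. Srebro, "Distributed stochastic multi-task learning with graph regularization," arXiv:1802.03830, 2018.

[11] A. Sadiev et al., "Decentralized personalized federated learning: Lower bounds and optimal algorithm for all personalization modes," *EURO J. Comput. Optim.*, vol. 10, 2022.

[12] S. Forster, G. Goranci, Y. P. Liu, R. Peng, X. Sun, and M. Ye, "Minor sparsifiers and the distributed Laplacian paradigm," in *Proc. FOCS*, 2021.

[13] Y. Y. Pilavcı, P.-O. Amblard, S. Barthelmé, and N. Tremblay, "Graph Tikhonov regularization and interpolation via random spanning forests," arXiv:2011.10450, 2020.

[14] Z. Wan and S. Vlaski, "Decentralized multitask learning over learned task graphs," arXiv:2608.26989, 2026.

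[15] L. Avena and A. Gaudillière, "Two applications of random spanning forests," *J. Theoret. Probab.*, vol. 31, 2018.

[16] F. Bénézit, A. G. Dimakis, P. Thiran, and M. Vetterli, "Order-optimal consensus through randomized path averaging," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[17] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Comput.*, vol. 40, 2011.

[18] O. Herrmann, "On the approximation problem in nonrecursive digital filter design," *IEEE Trans. Circuit Theory*, vol. 18, 1971.

[19] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, vol. 3, 1981.

[20] N. Bansal and S. Garg, "Algorithmic discrepancy beyond partial coloring," in *Proc. STOC*, 2017.

[21] N. Bansal, "On a generalization of iterated and randomized rounding," in *Proc. STOC*, 2019.

[22] F. T. Leighton, B. M. Maggs, and S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, vol. 14, 1994.

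[23] Y. Zhang, J. C. Duchi, and M. J. Wainwright, "Communication-efficient algorithms for statistical optimization," *J. Mach. Learn. Res.*, vol. 14, 2013.
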